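\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathds{1}}
\newcommand{\mre}{m^{\mathrm{re}}}
\newcommand{\magn}{m^{\mathrm{ag}}}
\newcommand{\mtr}{m^{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\kl}{kl}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

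\begin{document}

\title[Learning with Unknown Quantum Labels]{Characterizing Learnability with Classical Instances and Unknown Quantum Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maps from classical instances to two known quantum states are learnable precisely when a VC-dimension is finite. We ask what replaces this criterion when the label states are unknown and may form a continuum. We model this by classes that are closed under unitary rotations of the label space. The learner holds one copy of each training label and answers a test instance with a quantum system.

For the squared Hilbert--Schmidt loss, we prove that a fat-shattering dimension $d$ characterizes both realizable and agnostic learnability of such classes, with bounds that do not involve the dimension of the label space. At fixed accuracy, $\Omega(d/\log d)$ examples are necessary and $\mathcal{O}(d^2)$ are sufficient, with $d$ taken at two scales determined by the accuracy. Both exponents are optimal, already for pure labels. For labels of bounded rank, the same holds for realizable learning in trace distance. For arbitrary rank, we give a qualitative characterization of realizable learnability in trace distance by a second parameter.
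\end{abstract}

\maketitle

\section{Introduction}
The basic theorems of statistical learning theory decide whether a function class is learnable by means of a combinatorial parameter. For binary labels this is the VC-dimension \cite{BEHW89}. For probabilistic binary labels it is the fat-shattering dimension \cite{KS94,ABCH97}.

A state preparation procedure with classical control parameters is a function whose labels are quantum states, and one would like a theorem of the same kind for such functions. Chung and Lin \cite{CL21} learn finite classes and describe a dimension for general classes as desirable but apparently out of reach. Caro \cite{Car21} shows that the VC-dimension governs learnability if there are only two label states and both are known. Among the questions left open there are whether this knowledge can be dispensed with, and what happens if hypotheses may output arbitrary states. In connection with a further question, \cite{Car21} proposes to look at the fat-shattering dimension of the functions $(x,E)\mapsto\tr[Ef(x)]$.

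Unknown labels change the problem considerably. If a single unknown pure state in $\IC^n$ labels all instances, then a learner that turns its data into a classical hypothesis needs $\Omega(n)$ examples \cite{BM99}, which is exponential in the number of qubits. But a learner with a quantum memory needs only one example, which it hands over on request. In this paper we determine for which classes with unknown labels a quantum memory makes the sample complexity independent of $n$.

\subsection{Main Results}
Let $\cF$ be a class of maps from a countable set $\cX$ to density matrices on $\IC^n$. We call $\cF$ \emph{invariant} if, together with $f$, it contains $x\mapsto Uf(x)U^*$ for every unitary $U$. The learner may thus know how the labels are related to each other, but it does not know where they lie in $\IC^n$. It receives independent examples, with one copy of each label, and a test instance. It must then output a quantum state. Let $d_\cF(\gamma)$ be the fat-shattering dimension at scale $\gamma$ of
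\[
\{(x,\psi)\mapsto\langle\psi|f(x)|\psi\rangle\ :\ f\in\cF\},\qquad \psi\in\IC^n,\ \norm{\psi}=1.
\]
This is the class proposed in \cite{Car21}, restricted to rank-one projections. Write $\mre_\cF(\varepsilon)$ and $\magn_\cF(\varepsilon)$ for the realizable and the agnostic sample complexity for expected excess risk $\varepsilon\le1/2$ under the squared Hilbert--Schmidt loss. Our main result (Theorems \ref{ThmUpper} and \ref{ThmLower}) is that, for every invariant class,
\begin{equation}\label{EqMain}
\frac{\varepsilon\, d_\cF(2\sqrt\varepsilon)}{6\ln\big(4\,d_\cF(2\sqrt\varepsilon)\big)}
\ \le\ \mre_\cF(\varepsilon)\ \le\ \magn_\cF(\varepsilon)\ \le\
C\,\frac{\max\{1,d_\cF(c\varepsilon)\}^2}{\varepsilon^6}\ln^3\frac1\varepsilon .
\end{equation}
Here $c,C>0$ are universal constants, and the left side is read as $0$ if the dimension vanishes. The labels may be mixed, and $n$ does not appear. For labels of bounded rank, in particular for pure labels, bounds of the same form hold for realizable learning in trace distance, the loss used in \cite{CL21,Car21}.

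Neither exponent of $d_\cF$ in \eqref{EqMain} can be improved. There are invariant classes with pure labels that have $d_\cF(\gamma)=\mathcal{O}(n/\gamma^2)$ at all scales and need $\Omega(n^2/\log n)$ examples (Theorem \ref{ThmQuadratic}). The linear dependence familiar from classical learning therefore fails. On the other hand, two natural realizable problems attain the lower exponent (Theorem \ref{ThmExamples}):
\begin{itemize}
\item A binary class of VC-dimension $v$ with two unknown pure labels can be learned from $\mathcal{O}(\frac v\varepsilon\log\frac1\varepsilon)$ examples.
\item An unknown isometry $\IC^r\to\IC^n$ can be applied to a classically described test vector after seeing $\mathcal{O}(\frac r\varepsilon\log\frac1\varepsilon\log\frac r\varepsilon)$ examples, although it has on the order of $rn$ parameters.
\end{itemize}
Both bounds are optimal up to the logarithms.

For the trace distance and labels of unbounded rank, $d_\cF$ is no longer the right parameter. We show that a \emph{separation number} then characterizes realizable learnability of invariant classes, again uniformly in $n$, although our quantitative bounds are far apart (Theorems \ref{ThmForward} and \ref{ThmSep}). It follows that every such class that is learnable at all is learnable by a rule that never measures a label and simply returns one of them.

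All results concern sample complexity. Our learners come from a minimax argument and are not claimed to be efficient, and we have not optimized the powers of $\varepsilon$ in \eqref{EqMain}.

\subsection{Overview over the Proof Strategy}
Both bounds in \eqref{EqMain} rest on one inequality. In a state of $M$ systems that is invariant under collective rotations, any $p$ systems share at most $3p\ln(2M)$ nats of mutual information with everything else, whatever their dimension.

For the upper bound, we first imagine a helper who knows classical descriptions of all labels. At fixed accuracy, $\mathcal{O}(d)$ eigenvectors of the labels determine a nearly optimal hypothesis. The helper can specify their relative position with about $d^2$ bits, and their position in $\IC^n$ with $\mathcal{O}(d)$ quantum systems. Together these form a program for making predictions.

We then remove the helper. The program has bounded mutual information with the labels. By the chain rule, it is nearly independent of a typical label once we condition on the earlier ones. A recovery channel therefore produces, from the earlier labels alone, a substitute that performs almost as well on the next label. This argument needs a loss that is the expectation of an observable. We obtain one by requesting several copies of the prediction and estimating their spectrum.

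For the lower bound, we view the training labels, together with a quantum reference frame, as a random access code for a shattered set. The same inequality limits what this code can store.

\subsection{Related Work}
The closest works are \cite{CL21,Car21} and that of Fanizza, Quek and Rosati \cite{FQR24}, who give sufficient conditions for learning classical-to-quantum maps in terms of covering numbers. All three output classical hypotheses. An invariant class with pure labels has covering numbers exponential in $n$, so these results cannot give \eqref{EqMain}. The fat-shattering dimension entered quantum learning through Aaronson \cite{Aar07}, whose data are classical measurement outcomes. Our lower bound adapts the random access code argument \cite{ANTV02} used there.

Dimension-independent protocols with quantum output are known for particular tasks. These include the emulator of Marvian and Lloyd \cite{ML16}, which uses many copies of each sample state, and the tasks studied by Li, Theil, Harrow and Chuang \cite{LTHC26}. Yoshida, Miyazaki and Murao \cite{YMM25} store an isometry using chosen queries, quadratically many in $r$, and later apply it to an unknown input. A general framework for supervised learning with quantum outputs appears in \cite{MSW17}. We are not aware of an earlier characterization of the learnable classes in such a setting.

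Several of our tools are borrowed. We use the recovery theorem of Fawzi and Renner \cite{FR15} in the form of \cite{BHOS15}. The chain rule is exploited in a similar way in \cite{BH13} and, together with recovery maps, in \cite{LW18}. Passing from priors to the worst case by minimax is standard, see, e.g., \cite{HW12}, as is the exchangeability argument \cite{HLW94}. We also use remote state preparation \cite{BHLSW05} and spectrum estimation \cite{KW01,OW16}. The rule in Theorem \ref{ThmForward} is related to spanning paths of low crossing number \cite{CW89}.

\subsection{Structure of the Paper}
Section \ref{SctPrelim} collects the results we quote, and Section \ref{SctProblem} defines the learning problem. Upper bounds are proved in Section \ref{SctUpper} and lower bounds in Section \ref{SctLower}, which ends with the resulting characterization. Section \ref{SctOutlook} lists open questions. Two calculations are deferred to Appendix \ref{SctProofs}.

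\section{Preliminaries}\label{SctPrelim}

\subsection{Basics of Quantum Information}
All Hilbert spaces are finite-dimensional, and $\cS(\cH)$ is the set of density matrices on $\cH$. An \emph{effect} is an operator $0\le E\le\one$. We write $\norm{\cdot}_p$ for the Schatten norms and $T(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$ for the trace distance. The swap operator $\mathsf{F}$ satisfies $\tr[\mathsf{F}(\sigma\otimes\rho)]=\tr[\sigma\rho]$.

Throughout, $\cH=\IC^n$ is the label space, and tensor factors $\cH$ are called \emph{label systems}. For an operator $\omega$ on a product of label systems and other systems, $\omega^U$ is obtained by conjugating every label system with the unitary $U$. We call $\omega$ \emph{invariant} if $\omega^U=\omega$ for all $U$, and a channel $\Lambda$ \emph{covariant} if $\Lambda(\omega^U)=\Lambda(\omega)^U$ for all $\omega$ and $U$. The \emph{twirl} of a channel $\Lambda$ is the covariant channel $\omega\mapsto\int\Lambda(\omega^U)^{U^*}\mathrm{d}U$, with $\mathrm{d}U$ the Haar measure. By Schur--Weyl duality, the invariant operators on $\cH^{\otimes s}$ are spanned by the $s!$ permutations of the factors.

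Entropies are in nats. We use data processing, the chain rule $I(A:BC)=I(A:C)+I(A:B|C)$, the bound $I(A:B)\le2\ln\dim A$, and the fact that $\omega_{AB}\le K\,\sigma_A\otimes\omega_B$ for a state $\sigma_A$ implies $I(A:B)_\omega\le\ln K$. Let $\kl(u\|w)$ be the relative entropy between Bernoulli distributions with means $u$ and $w$. The next statement is \cite[Theorem 1]{BHOS15}, specialized to two-outcome measurements.

\begin{theorem}\label{ThmRecovery}
For every state $\omega_{ABC}$ there is a channel $\mathcal{R}$ from $C$ to $AC$ such that, for every effect $E$ on $ABC$,
\[
\kl\big(\tr[E\,\omega_{ABC}]\ \big\|\ \tr[E\,(\mathrm{id}_B\otimes\mathcal{R})(\omega_{BC})]\big)\le I(A:B|C)_\omega .
\]
\end{theorem}

\subsection{Basics of Learning Real-Valued Functions}
\begin{definition}[Fat-shattering dimension \cite{KS94}]
A class $\mathcal{G}$ of real-valued functions $\gamma$-shatters points $z_1,\dots,z_d$ if there are numbers $c_1,\dots,c_d$ such that, for every $a\in\{\pm1\}^d$, some $g\in\mathcal{G}$ satisfies $a_i(g(z_i)-c_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\fat_\gamma(\mathcal{G})$.
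\end{definition}

\begin{theorem}[Uniform convergence]\label{ThmUC}
There are universal constants $c_0>0$ and $C_0\ge2$ with the following property. Let $\alpha\in(0,\frac12]$, let $\mathcal{G}$ be a class of $[0,1]$-valued functions, and let $d\ge\max\{1,\fat_{c_0\alpha}(\mathcal{G})\}$. For every finitely supported distribution $P$ and every integer $k\ge C_0d\alpha^{-2}\ln(1/\alpha)$, there are $z_1,\dots,z_k$ with $|\frac1k\sum_jg(z_j)-\IE_Pg|\le\alpha$ for all $g\in\mathcal{G}$.
\end{theorem}

This is the usual consequence, by symmetrization, of the bound $(2/\alpha)^{\mathcal{O}(d)}$ on $L_2$-covering numbers in \cite[Theorem 1]{MV03}.

We also use the minimax theorem \cite{Sio58} in the following form. Suppose that a bounded payoff $G(A,\theta)$ is affine and continuous in $A$, where $A$ ranges over a compact convex set. If for every finitely supported prior $\pi$ some $A$ has $\IE_{\theta\sim\pi}G(A,\theta)\le\Gamma$, then a single $A$ has $G(A,\theta)\le\Gamma$ for all $\theta$. Finally, any subset of the unit ball of a $D$-dimensional real normed space has an $\alpha$-net with at most $(1+2/\alpha)^D$ points.

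\section{The Learning Problem with Classical Instances and Unknown Quantum Labels}\label{SctProblem}
Let $\cX$ be countable, which avoids questions of measurability. A nonempty class $\cF\subseteq\cS(\cH)^\cX$ is \emph{invariant} if $f\in\cF$ implies $f^U\in\cF$ for all unitaries $U$, where $f^U(x)=Uf(x)U^*$.

Training data $S=((x_t,\rho_t))_{t=1}^m$ are drawn independently from an unknown distribution $\mu$ on $\cX\times\cS(\cH)$. The instances are classical, and each label is supplied as one quantum system in the state $\rho_t$. We call $\mu$ \emph{realizable} if there is an $f\in\cF$ with $\rho=f(x)$ almost surely.

\begin{definition}
A learner using $m\ge1$ examples is a family of channels $\Lambda_{x_1,\dots,x_m;x}$ from $\cH^{\otimes m}$ to $\cH$. Its hypothesis is
\[
h_S(x)=\Lambda_{x_1,\dots,x_m;x}(\rho_1\otimes\dots\otimes\rho_m).
\]
The learner is called \emph{forwarding} if it outputs one of the training labels, chosen at random with probabilities that depend only on $x_1,\dots,x_m,x$.
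\end{definition}

So $h_S(x)$ is the density matrix of the system that the learner hands over, with all internal randomness included. This matches the test phase described in \cite[Appendix B]{Car21}, in which a teacher sends an instance and receives a state. We use the risks
\[
R_\mu(h)=\IE_{(x,\rho)\sim\mu}\norm{h(x)-\rho}_2^2,\qquad
R^{\mathrm{tr}}_\mu(h)=\IE_{(x,\rho)\sim\mu}T(h(x),\rho).
\]
The agnostic sample complexity $\magn_\cF(\varepsilon)$ is the least $m$ for which some learner achieves
\[
\IE_SR_\mu(h_S)\le\inf_{f\in\cF}R_\mu(f)+\varepsilon
\]
for all $\mu$. Requiring this only for realizable $\mu$ defines $\mre_\cF(\varepsilon)$. Requiring $\IE_SR^{\mathrm{tr}}_\mu(h_S)\le\varepsilon$ for all realizable $\mu$ defines $\mtr_\cF(\varepsilon)$.

\begin{definition}
We write $d_\cF(\gamma)$ for $\fat_\gamma$ of the class of functions $(x,\psi)\mapsto\langle\psi|f(x)|\psi\rangle$, $f\in\cF$, where $\psi$ ranges over unit vectors in $\cH$.

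The separation number $\sep_\cF(\gamma)$ is the supremum of all $N\ge1$ for which there are $x_1,\dots,x_N\in\cX$ and a finitely supported prior $\pi$ on $\cF$ with $\IE_{f\sim\pi}T(f(x_i),f(x_j))>\gamma$ for all $i\ne j$.
\end{definition}

The restriction to rank one matters. With arbitrary effects, the constant maps with pure values would shatter $\lfloor\log_2n\rfloor$ points, although one example suffices to learn them.

\begin{example}\label{ExmClasses}
(a) For $\mathcal{G}\subseteq\{0,1\}^\cX$, let $\cF_\mathcal{G}$ consist of all maps $x\mapsto|\psi_{g(x)}\rangle\langle\psi_{g(x)}|$ with $g\in\mathcal{G}$ and arbitrary unit vectors $\psi_0,\psi_1\in\cH$. This is the problem of \cite{Car21} with unknown pure labels. For instance, a device may prepare one of two unknown ground states, depending on an unknown region of parameter space.

(b) Let $\cX$ be a countable set of unit vectors in $\IC^r$, where $r\le n$. Let $\cF_{\mathrm{iso}}$ consist of all maps $x\mapsto V|x\rangle\langle x|V^*$ with an isometry $V:\IC^r\to\cH$. This describes known input states passing through an unknown encoder.

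Both classes are invariant, as is the closure of any class under rotations.
\end{example}

\begin{remark}
Our guarantees are in expectation. To obtain excess risk $2\varepsilon$ with probability $1-\delta$ over $S$, draw $\mathcal{O}(\varepsilon^{-2}\log(1/\delta))$ independent training sets and run the learner on a uniformly random one. The claim follows from convexity of the risk and Hoeffding's inequality.

A prediction may use up the training data. Some such limitation is unavoidable if bounds are to be independent of $n$. Indeed, the best single-copy fidelity of $M\geq m$ clones made from $m$ copies of a pure state tends to $m/M$ as $n\to\infty$ \cite{KW99}.
\end{remark}

\section{Sample Complexity Upper Bounds}\label{SctUpper}

\subsection{Replacing a Program by Training Data}
We begin with the inequality that removes $n$ from our bounds.

\begin{lemma}\label{LmmInfo}
Let $\omega$ be an invariant state of $M$ label systems and an arbitrary further system. Let $A$ consist of $p$ of the label systems, and let $B$ be everything else. Then $I(A:B)_\omega\le3p\ln(2M)$.
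\end{lemma}
\begin{proof}
By the chain rule, $I(A_1\dots A_p:B)\le\sum_jI(A_j:BA_1\dots A_{j-1})$. By data processing it thus suffices to treat $p=1$. If $n\le2M$, then $I(A:B)\le2\ln(2M)$. For $n>2M$ we show
\begin{equation}\label{EqOperator}
\omega\le\frac{M^3}{n-M}\,\one_A\otimes\omega_B\le2M^3\,\frac{\one_A}{n}\otimes\omega_B ,
\end{equation}
which implies the claim.

Fix a basis $|1\rangle,\dots,|n\rangle$ of $\cH$. Decompose the whole space according to the multiset of basis indices that occur in the $M$ label systems. Both $\omega$ and $\one_A\otimes\omega_B$ are invariant under diagonal unitaries, so they are block diagonal in this decomposition. Let $\xi$ be a vector in one block, and let $J$ be the set of indices occurring in that block. Then $|J|\le M$ and $\xi=\sum_{a\in J}|a\rangle_A\otimes\xi_a$, where the $\xi_a$ involve only indices from $J$.

For $b\notin J$, let $D_{ab}$ be the sum over all $M$ label systems of $|a\rangle\langle b|$ acting on that system. Then
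\[
D_{ab}(|b\rangle\otimes\xi_a)=|a\rangle\otimes\xi_a,\qquad\norm{D_{ab}}_\infty\le M.
\]
Moreover, $D_{ab}$ is a complex linear combination of generators of $U\mapsto U^{\otimes M}$, so it commutes with $\omega^{1/2}$. Therefore
\[
\langle\xi|\omega|\xi\rangle
\le\Big(M\sum_{a\in J}\norm{\omega^{1/2}(|b\rangle\otimes\xi_a)}\Big)^2
\le M^3\sum_{a\in J}\langle b,\xi_a|\omega|b,\xi_a\rangle .
\]
There are at least $n-M$ indices $b\notin J$. Summing over them gives
\[
(n-M)\langle\xi|\omega|\xi\rangle\le M^3\sum_a\langle\xi_a|\omega_B|\xi_a\rangle=M^3\langle\xi|\one_A\otimes\omega_B|\xi\rangle,
\]
which is \eqref{EqOperator}.
\end{proof}

A \emph{processor} of length $N$ with $s$ outputs consists of a program space $Q=Q_0\otimes\cH^{\otimes p}$ and covariant channels $P_1,\dots,P_N$ from $Q$ to $\cH^{\otimes s}$. Rotations do not act on $Q_0$. The \emph{cost} of the processor is
\begin{equation}\label{EqCost}
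2\ln\dim Q_0+3p\ln\big(2(N+p)\big).
\end{equation}
We think of $P_t(\tau)$ as the prediction that the program $\tau\in\cS(Q)$ makes for the $t$-th instance. The next result lets us compete with the best program chosen with full knowledge of the labels.

\begin{proposition}\label{PrpRemove}
Let $L$ be an invariant effect on $\cH^{\otimes s}\otimes\cH$, let $\eta>0$ and $N\ge2$. Suppose that to every sequence in $\cX^N$ there is assigned a processor of length $N$ with $s$ outputs and cost at most $\Gamma$. Then there is a family of channels that, given $N-1$ examples $S$ and an instance $x$, produces a state $\Omega_S(x)$ on $\cH^{\otimes s}$ such that, for every $\mu$,
\[
\IE\tr[L(\Omega_S(x)\otimes\rho)]\le(1+\eta)\Big(\IE\min_{\tau\in\cS(Q)}\frac1N\sum_{t=1}^N\tr[L(P_t(\tau)\otimes\rho_t)]+\frac{\Gamma}{\eta N}\Big).
\]
On the left, $S\sim\mu^{N-1}$ and $(x,\rho)\sim\mu$ are independent. On the right, $((x_t,\rho_t))_t\sim\mu^N$, and the processor is the one assigned to $(x_1,\dots,x_N)$.
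\end{proposition}
\begin{proof}
Fix a sequence of instances and its processor. Write $\rho_{<t}=\rho_1\otimes\dots\otimes\rho_{t-1}$. We claim that there are channels $A_t$ from $\cH^{\otimes(t-1)}$ to $\cH^{\otimes s}$ such that, for all states $\tau,\rho_1,\dots,\rho_N$,
\begin{equation}\label{EqRegret}
(1-e^{-\eta})\sum_t\tr[L(A_t(\rho_{<t})\otimes\rho_t)]-\eta\sum_t\tr[L(P_t(\tau)\otimes\rho_t)]\le\Gamma .
\end{equation}
By the minimax theorem, it suffices to achieve this on average over a given finitely supported prior $\pi$ on tuples $(\tau,\rho_1,\dots,\rho_N)$. Consider the invariant state
\[
\omega_{QB_1\dots B_N}=\int\IE_\pi\,(\tau\otimes\rho_1\otimes\dots\otimes\rho_N)^U\,\mathrm{d}U .
\]
Put $I_t=I(Q:B_t|B_1\dots B_{t-1})$, $B=B_1\dots B_N$, and let $Q_1$ denote the $p$ label systems in $Q$. The chain rule and Lemma \ref{LmmInfo} give
\[
\sum_tI_t=I(Q:B)\le I(Q_0:B)+I(Q_1:Q_0B)\le\Gamma .
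\]
Let $\mathcal{R}_t$ be the channel from $B_1\dots B_{t-1}$ to $QB_1\dots B_{t-1}$ that Theorem \ref{ThmRecovery} provides for $I_t$. Let $A_t$ be the twirl of the channel that applies $\mathcal{R}_t$, discards everything but $Q$, and applies $P_t$.

Consider the test that applies $P_t$ to $Q$ and then measures $L$ on the output and $B_t$. Since $P_t$ is covariant and $L$ is invariant, its acceptance probabilities on $\omega$ and on the recovered state are, respectively,
\[
u_t=\IE_\pi\tr[L(P_t(\tau)\otimes\rho_t)],\qquad w_t=\IE_\pi\tr[L(A_t(\rho_{<t})\otimes\rho_t)].
\]
By Theorem \ref{ThmRecovery} and the variational formula for the relative entropy,
\[
I_t\ge\kl(u_t\|w_t)\ge-\eta u_t-\ln\big(1-(1-e^{-\eta})w_t\big)\ge(1-e^{-\eta})w_t-\eta u_t .
\]
Summing over $t$ proves \eqref{EqRegret}.

Given $S$ and $x$, choose $t\in\{1,\dots,N\}$ uniformly and insert $x$ at position $t$ into the sequence of training instances. Apply the channel $A_t$ of the resulting sequence to the first $t-1$ training labels. This defines $\Omega_S(x)$. For each $t$, inserting the test example yields a sequence with law $\mu^N$. Hence $\IE\tr[L(\Omega_S(x)\otimes\rho)]$ equals the expectation of $\frac1N\sum_t\tr[L(A_t(\rho_{<t})\otimes\rho_t)]$ under $\mu^N$. Now use \eqref{EqRegret} and $\eta/(1-e^{-\eta})\le1+\eta$.
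\end{proof}

Our programs carry an isometry $V:\IC^r\to\cH$ in the form of copies of the pure state $\Phi_V$ with vector $r^{-1/2}\sum_i|i\rangle\otimes V|i\rangle$. Only the second factor is a label system. The copies are used by remote state preparation (cf.\ \cite{BHLSW05}).

\begin{lemma}\label{LmmRSP}
Let $M\ge0$ be an $r\times r$ matrix with $\tr M\le1$, and let $b\ge1$. There is a covariant channel from $(\IC^r\otimes\cH)^{\otimes b}$ to $\cH$ that, for every isometry $V$, maps $\Phi_V^{\otimes b}$ to
\[
(1-\beta)\Big(VMV^*+(1-\tr M)\frac{\one}{n}\Big)+\beta\frac{\one}{n},\qquad\beta=(1-1/r)^b\le e^{-b/r}.
\]
\end{lemma}
\begin{proof}
Select an eigenvector $\varphi$ of $M$ with probability equal to its eigenvalue. With the remaining probability, output $\one/n$. Measure the projection onto the complex conjugate $\bar\varphi$ on each factor $\IC^r$. Each measurement succeeds with probability $1/r$, and then leaves the partner system in the state $V\varphi$. Output the first such partner, or $\one/n$ if there is none. The channel only forwards or discards label systems, or prepares $\one/n$, so it is covariant.
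\end{proof}

\subsection{The Agnostic Case}
We now show that a small fat-shattering dimension yields a cheap processor.

\begin{lemma}\label{LmmProgram}
Let $\cF$ be invariant, $\alpha\in(0,\frac12]$, $s\ge1$, and $d=\max\{1,d_\cF(c_0\alpha)\}<\infty$. Put
\[
k=\lceil C_0d\alpha^{-2}\ln(1/\alpha)\rceil,\qquad
r=\begin{cases}k&\text{if }n\ge2k,\\ n&\text{otherwise,}\end{cases}\qquad
p=s\lceil r\ln(1/\alpha)\rceil .
\]
For every $x_1,\dots,x_N$ there is a processor with $s$ outputs, $p$ label systems and $\dim Q_0\le N^k(3/\alpha)^{2rk}r^p$ that has the following property. For all states $\rho_1,\dots,\rho_N$ there are a program $\tau$ and states $\sigma_t$ with $P_t(\tau)=\sigma_t^{\otimes s}$ for all $t$ and
\[
\frac1N\sum_t\norm{\sigma_t-\rho_t}_2^2\le\inf_{f\in\cF}\frac1N\sum_t\norm{f(x_t)-\rho_t}_2^2+14\alpha .
\]
\end{lemma}
\begin{proof}
Equip $N$-tuples of Hermitian matrices with the inner product $\langle g,g'\rangle=\frac1N\sum_t\tr[g_tg_t']$ and the associated norm. Let $\mathcal{C}$ be the closed convex hull of the tuples $(f(x_t))_t$, $f\in\cF$. For a list $z=((t_j,\psi_j))_{j=1}^k$ of indices and unit vectors, define
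\[
\ell_z(g)=\frac1k\sum_j\langle\psi_j|g_{t_j}|\psi_j\rangle,\qquad
g(z)=\operatorname*{argmin}_{g\in\mathcal{C}}\ \big(\norm{g}^2-2\ell_z(g)\big).
\]
The minimizer is unique by strict convexity. Since $\mathcal{C}$ is closed under rotations, replacing every $\psi_j$ by $U\psi_j$ replaces every $g(z)_t$ by $Ug(z)_tU^*$.

\emph{The processor.} Fix an $\alpha$-net of the unit sphere of $\IC^r$ with at most $(3/\alpha)^{2r}$ points. A \emph{message} is a list $y=((t_j,\varphi_j))_{j=1}^k$ with all $\varphi_j$ in the net. For an isometry $V:\IC^r\to\cH$, let $Vy=((t_j,V\varphi_j))_j$. The state $g(Vy)_t$ commutes with all unitaries that fix the range of $V$ pointwise. It therefore has the form
\begin{equation}\label{EqForm}
g(Vy)_t=VM_{y,t}V^*+(1-\tr M_{y,t})\frac{\one-VV^*}{n-r},
\end{equation}
where $M_{y,t}\ge0$, $\tr M_{y,t}\le1$, and the second term is absent if $r=n$. Any two isometries differ by a rotation, so $M_{y,t}$ does not depend on $V$.

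Let $Q$ consist of a message register and $p$ copies of $\IC^r\otimes\cH$, divided into $s$ equal groups. The channel $P_t$ reads $y$ from the message register and applies Lemma \ref{LmmRSP}, with $M=M_{y,t}$, to each group. On the program $|y\rangle\langle y|\otimes\Phi_V^{\otimes p}$ it outputs a product state $\sigma_t^{\otimes s}$.

We have $\beta\le\alpha$, and every state is within distance $1$ of $\one/n$ in $\norm{\cdot}_2$. If $r<n$, then also
\[
\Big\lVert\frac{\one-VV^*}{n-r}-\frac{\one}{n}\Big\rVert_2^2\le\frac1{n-r}\le\frac1k\le\alpha^2 .
\]
Comparing with \eqref{EqForm} gives $\norm{\sigma_t-g(Vy)_t}_2\le2\alpha$. Any two states are at distance at most $\sqrt2$, so
\begin{equation}\label{EqRound}
\norm{\sigma_t-\rho_t}_2^2\le\norm{g(Vy)_t-\rho_t}_2^2+6\alpha .
\end{equation}

\emph{The program.} Let $\rho=(\rho_t)_t$ be given. Draw $t$ uniformly, and then draw an eigenvector $\psi$ of $\rho_t$ with probability equal to its eigenvalue. Then $\IE\langle\psi|g_t|\psi\rangle=\langle g,\rho\rangle$. By Theorem \ref{ThmUC}, there is a list $z$ such that $|\ell_z(g)-\langle g,\rho\rangle|\le\alpha$ for all tuples $g$ coming from $\cF$. By linearity and continuity, this holds on all of $\mathcal{C}$.

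Choose $V$ whose range contains the $k$ vectors $\psi_j$ of $z$. Round each $V^*\psi_j$ to the net to obtain a message $y$. Rounding changes each pure state by at most $\alpha$ in trace distance, so $|\ell_{Vy}(g)-\langle g,\rho\rangle|\le2\alpha$ on $\mathcal{C}$. Thus the function minimized by $g(Vy)$ differs from $\norm{g-\rho}^2-\norm{\rho}^2$ by at most $4\alpha$ on $\mathcal{C}$, and
\[
\norm{g(Vy)-\rho}^2\le\min_{g\in\mathcal{C}}\norm{g-\rho}^2+8\alpha .
\]
Together with \eqref{EqRound}, this proves the lemma.
\end{proof}

Proposition \ref{PrpRemove} needs a loss that is linear in the prediction, and it does not return product states. The next lemma deals with both points. For a state $\Omega$ on $\cH^{\otimes s}$, let $\bar\Omega$ be the average of its $s$ single-system marginals.

\begin{lemma}\label{LmmLinear}
For every $s\geq1$ there is an invariant effect $L$ on $\cH^{\otimes s}\otimes\cH$ such that, for all states $\Omega$, $\sigma$ and $\rho$,
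\begin{align*}
5\tr[L(\Omega\otimes\rho)]-2+\norm{\rho}_2^2&\ge\norm{\bar\Omega-\rho}_2^2,\\
5\tr[L(\sigma^{\otimes s}\otimes\rho)]-2+\norm{\rho}_2^2&\le\norm{\sigma-\rho}_2^2+6/\sqrt s .
\end{align*}
\end{lemma}

The effect combines swap tests with a purity estimate obtained from spectrum estimation. The proof is in Appendix \ref{SctProofs}.

\begin{theorem}\label{ThmUpper}
There are universal constants $c,C>0$ such that, for every invariant class $\cF$ and every $\varepsilon\in(0,\frac12]$, with $d=\max\{1,d_\cF(c\varepsilon)\}$,
\[
\magn_\cF(\varepsilon)\le C\,d^2\varepsilon^{-6}\ln^3(1/\varepsilon).
\]
\end{theorem}
\begin{proof}
Let $c=c_0/35$, $\alpha=\varepsilon/35$ and $s=\lceil\alpha^{-2}\rceil$, and assume $d<\infty$. Take the processors of Lemma \ref{LmmProgram}. They have $r\le2k$ and $p=\mathcal{O}(d\alpha^{-4}\ln^2(1/\alpha))$, so their cost \eqref{EqCost} is at most
\[
\Gamma=\mathcal{O}\big(d^2\alpha^{-4}\ln^3(1/\alpha)+d\alpha^{-4}\ln^2(1/\alpha)\ln(N+p)\big).
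\]
Let $N=\lceil C_1d^2\alpha^{-6}\ln^3(1/\alpha)\rceil$. Then $\ln(N+p)=\mathcal{O}(\ln C_1+d\ln(1/\alpha))$. Hence $\Gamma\le\alpha^2N$ if the universal constant $C_1$ is large enough.

Apply Proposition \ref{PrpRemove} with $\eta=\alpha$ and with $L$ from Lemma \ref{LmmLinear}. The learner outputs one of the $s$ systems of $\Omega_S(x)$, chosen uniformly, so that $h_S(x)=\bar\Omega_S(x)$. Let $u\le1$ be the expected minimum that appears in the proposition. The first inequality of Lemma \ref{LmmLinear} gives
\[
\IE_SR_\mu(h_S)\le5(1+\alpha)(u+\alpha)-2+\IE\norm{\rho}_2^2\le5u-2+\IE\norm{\rho}_2^2+15\alpha .
\]
The second inequality, applied to the program from Lemma \ref{LmmProgram}, gives
\[
5u-2+\IE\norm{\rho}_2^2\le R_\mu(f)+14\alpha+6\alpha\qquad\text{for every }f\in\cF.
\]
So the excess risk is at most $35\alpha=\varepsilon$.
\end{proof}

\subsection{The Realizable Case}
For labels of bounded rank, we can pass to the trace distance.

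\begin{corollary}\label{CrlTrace}
If all values of all $f\in\cF$ have rank at most $\kappa$, then $\mtr_\cF(\varepsilon)\le\mre_\cF(\varepsilon^2/\kappa)$. For invariant $\cF$, the bound of Theorem \ref{ThmUpper} thus holds for $\mtr_\cF(\varepsilon)$ with $\varepsilon$ replaced by $\varepsilon^2/\kappa$.
\end{corollary}
\begin{proof}
If $\rho$ has rank at most $\kappa$ and $\sigma$ is any state, then $\rho-\sigma$ has at most $\kappa$ positive eigenvalues. They sum to $T(\rho,\sigma)$, so $T(\rho,\sigma)\le\sqrt\kappa\norm{\rho-\sigma}_2$. Now apply Jensen's inequality.
\end{proof}

The classes of Example \ref{ExmClasses} have smaller processors, which give nearly optimal bounds.

\begin{theorem}\label{ThmExamples}
Let $\varepsilon\in(0,\frac12]$, and let $\mathcal{G}$ have VC-dimension $v\ge1$. Then, with universal implied constants,
\[
\mre_{\cF_\mathcal{G}}(\varepsilon)=\mathcal{O}\Big(\frac v\varepsilon\ln\frac1\varepsilon\Big),\qquad
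\mre_{\cF_{\mathrm{iso}}}(\varepsilon)=\mathcal{O}\Big(\frac r\varepsilon\ln\frac1\varepsilon\ln\frac r\varepsilon\Big).
\]
\end{theorem}
\begin{proof}
Use Proposition \ref{PrpRemove} with $s=1$, $\eta=1$ and $L=(\one-\mathsf{F})/2$. For pure $\rho$,
\[
\norm{\sigma-\rho}_2^2\le2(1-\tr[\sigma\rho])=4\tr[L(\sigma\otimes\rho)].
\]
So if every realizable sample admits a program with $\tr[P_t(\tau)\rho_t]\ge1-\beta$ for all $t$, the expected risk is at most $4\beta+8\Gamma/N$.

For $\cF_\mathcal{G}$, the program contains the pattern $(g(x_t))_t$ and one copy each of $\psi_0$ and $\psi_1$. The channel $P_t$ outputs the copy indicated by the pattern, so $\beta=0$. By Sauer's lemma there are at most $(eN/v)^v$ patterns for $N\ge v$. Thus we can take $\Gamma=2v\ln(eN/v)+6\ln(2N+4)$.

For $\cF_{\mathrm{iso}}$, the program is $\Phi_V^{\otimes b}$ with $b=\lceil r\ln(8/\varepsilon)\rceil$, and $P_t$ is the channel of Lemma \ref{LmmRSP} with $M=|x_t\rangle\langle x_t|$. Here $\beta\le\varepsilon/8$ and $\Gamma=2b\ln r+3b\ln(2(N+b))$.

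In both cases, $8\Gamma/N\le\varepsilon/2$ for an $N$ of the stated order.
\end{proof}

Without a bound on the rank, we have the following upper bound in trace distance.

\begin{theorem}\label{ThmForward}
For every class $\cF$ and $\gamma\in(0,\frac12]$, we have $\mtr_\cF(2\gamma)\le\sep_\cF(\gamma)/\gamma$. If this bound is finite, a forwarding learner achieves it.
\end{theorem}
\begin{proof}
Let $N=\lceil\sep_\cF(\gamma)/\gamma\rceil\ge2$. Fix $x_1,\dots,x_N$ and a finitely supported prior $\pi$ on $\cF$. Call $t$ \emph{new} if $\IE_\pi T(f(x_j),f(x_t))>\gamma$ for all $j<t$. At most $\sep_\cF(\gamma)$ indices are new. If $t$ is not new, let $j(t)<t$ witness this. Otherwise choose any $j(t)\ne t$. Then
\[
\IE_\pi\frac1N\sum_tT(f(x_{j(t)}),f(x_t))\le2\gamma .
\]
By the minimax theorem, there is a random map $j$ without fixed points that satisfies this bound in expectation for every $f\in\cF$. Its law depends only on $x_1,\dots,x_N$. The learner inserts the test instance at a uniformly random position $t$ among $N-1$ training instances and forwards the label at position $j(t)$. Exchangeability, as in Proposition \ref{PrpRemove}, and convexity of $T$ complete the proof.
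\end{proof}

Forwarding can be exponentially worse than the learners above. Let $\mathcal{G}$ be the class of parities on $v$ bits, with orthogonal labels, uniform instances and a uniformly random target. A forwarded label is wrong with probability $1/2$ unless the test instance occurs in the training data. So forwarding needs $\Omega(2^v)$ examples for small constant error, whereas $\mathcal{O}(v)$ suffice by Theorem \ref{ThmExamples}.

\section{Sample Complexity Lower Bounds}\label{SctLower}

\subsection{Bounds in Terms of the Fat-Shattering Dimension}

\begin{theorem}\label{ThmLower}
Let $\cF$ be invariant, $\gamma>0$, and let $d$ be an integer with $1\le d\le d_\cF(\gamma)$. Then
\[
\min\big\{\mre_\cF(\gamma^2/4),\ \mtr_\cF(\gamma/2)\big\}\ge\frac{\gamma^2d}{24\ln(4d)} .
\]
\end{theorem}
\begin{proof}
Let $(x_i,\psi_i)_{i=1}^d$ be $\gamma$-shattered, with numbers $c_i$ and functions $f_a$, $a\in\{\pm1\}^d$. Note that this forces $\gamma\le1/2$. Draw instances as $x_i$ with $i$ uniform. Let the target be $f_a^U\in\cF$, with $a$ uniform and $U$ Haar distributed. Consider a learner that meets either accuracy requirement with $m$ examples.

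The operator norm of a difference of states is at most their Hilbert--Schmidt distance, and at most their trace distance. The training instances are independent of $(a,U)$. Hence we can fix them in such a way that
\begin{equation}\label{EqAccuracy}
\frac1d\sum_i\IE_{a,U}\norm{h_S(x_i)-f_a^U(x_i)}_\infty\le\gamma/2 .
\end{equation}
Let $A$ be a classical register holding $a$, and let $B$ be the $m$ training labels. Let $W$ consist of $d$ further label systems in the states $U\psi_1,\dots,U\psi_d$. Averaged over $a$ and $U$, the state of $ABW$ is invariant, and $I(A:W)=0$. By Lemma \ref{LmmInfo},
\[
I(A:BW)=I(A:B|W)\le I(B:AW)\le3m\ln(2(m+d)).
\]

For a given $i$, run the learner on $B$ with test instance $x_i$, and measure $\mathsf{F}$ on its output and the $i$-th system of $W$. The outcome $Y_i\in\{\pm1\}$ has mean $\langle U\psi_i|h_S(x_i)|U\psi_i\rangle$ given $(a,U)$. Since $\IE[a_ic_i]=0$, shattering and \eqref{EqAccuracy} imply $\frac1d\sum_i\IE[a_iY_i]\ge\gamma/2$. Independence of the $a_i$, data processing and Pinsker's inequality now give
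\[
I(A:BW)\ge\sum_iI(a_i:BW)\ge\sum_iI(a_i:Y_i)\ge\frac12\sum_i\big(\IE[a_iY_i]\big)^2\ge\frac{\gamma^2d}8 .
\]
Thus $\gamma^2d\le24m\ln(2(m+d))$. This gives the claim if $m\le d$, and the claim is trivial if $m>d$.
\end{proof}

\begin{remark}
For $n\ge2$ we have $d_{\cF_\mathcal{G}}(1/2)\ge v$. So by Theorem \ref{ThmExamples}, the dependence on $d$ in Theorem \ref{ThmLower} is optimal up to the logarithm.

Theorem \ref{ThmExamples} is itself optimal up to logarithms. With fixed orthogonal labels, $h_S(x)$ is a function of classical data. Rounding it to the nearer label gives a classical predictor whose error is at most $4R_\mu(h_S)$. The classical lower bound \cite{HLW94} then yields $\mre_{\cF_\mathcal{G}}(\varepsilon)=\Omega(v/\varepsilon)$ for $v\ge2$ and small $\varepsilon$. It also yields $\mre_{\cF_{\mathrm{iso}}}(\varepsilon)=\Omega(r/\varepsilon)$ if $r\ge4$ and $\cX$ contains an orthonormal basis, because $V$ can independently swap or fix each of $\lfloor r/2\rfloor$ pairs of basis vectors.
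\end{remark}

The quadratic dependence in Theorem \ref{ThmUpper} comes from the $k$ vectors in $\IC^r$ that make up a message. The next result shows that it is needed.

\begin{theorem}\label{ThmQuadratic}
Let $\cX=\mathbb{F}_2^n$. For $\theta=(\theta_1,\dots,\theta_n)\in\cX^n$, put
\[
\varphi_\theta(x)=\frac1{\sqrt n}\sum_{i=1}^n(-1)^{x\cdot\theta_i}|i\rangle .
\]
Let $\cF$ be the invariant class of all maps $x\mapsto U|\varphi_\theta(x)\rangle\langle\varphi_\theta(x)|U^*$. Then $d_\cF(\gamma)\le576\,n/\gamma^2$ for all $\gamma>0$, whereas $\mre_\cF(1/2)$ and $\mtr_\cF(1/2)$ are $\Omega(n^2/\log n)$.
\end{theorem}

The first claim follows from a Rademacher complexity estimate. For the second, we show that up to a small multiple of $n^2/\log n$ labels are jointly almost maximally mixed when $\theta$ is random. The proof is in Appendix \ref{SctProofs}.

\subsection{Labels of Arbitrary Rank}
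It remains to prove a converse to Theorem \ref{ThmForward}.

\begin{theorem}\label{ThmSep}
Let $\cF$ be invariant, $\varepsilon\in(0,1)$ and $m=\mtr_\cF(\varepsilon)<\infty$. Then
\[
\sep_\cF(5\varepsilon)\le2\,(3/\varepsilon)^{(m+1)!}.
\]
\end{theorem}
\begin{proof}
Since $\cF$ is invariant and $T$ is convex, twirling all channels of a learner preserves its guarantee. So we may assume that they are covariant.

A covariant Hermiticity-preserving linear map $\Lambda$ from $\cH^{\otimes m}$ to $\cH$ corresponds to an invariant Hermitian operator $Z$ on $\cH^{\otimes(m+1)}$, via $\tr[\Lambda(\omega)E]=\tr[Z(\omega\otimes E)]$. These maps therefore form a real vector space of dimension at most $(m+1)!$. Give it the norm $\max_\omega\norm{\Lambda(\omega)}_1$, where $\omega$ ranges over states. Channels have norm $1$. Using an $\varepsilon$-net, we can partition the covariant channels into $K\le(3/\varepsilon)^{(m+1)!}$ cells, such that two channels in the same cell map every state to outputs at trace distance at most $\varepsilon$.

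Let $x_1,\dots,x_N$ and $\pi$ be as in the definition of $\sep_\cF(5\varepsilon)$. Draw instances uniformly from these points, and draw the target from $\pi$. We can fix training instances for which
\[
\frac1N\sum_i\IE_\pi T(h_S(x_i),f(x_i))\le\varepsilon .
\]
At least $N/2$ of the terms are at most $2\varepsilon$. If $N>2K$, then for two such indices $i\ne j$ the learner uses channels from the same cell. The triangle inequality gives $\IE_\pi T(f(x_i),f(x_j))\le5\varepsilon$, a contradiction.
\end{proof}

We can now state the characterization. To express uniformity in $n$, we formulate it for a family of classes whose instance spaces and label dimensions may vary. A single class is a special case.

\begin{corollary}\label{CrlFundamental}
For a family of invariant classes, consider the following statements. In each of them, the supremum runs over the family and finiteness is required for all $\varepsilon>0$.
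\begin{enumerate}
\item $\sup_\cF d_\cF(\varepsilon)<\infty$.
\item $\sup_\cF\magn_\cF(\varepsilon)<\infty$.
\item $\sup_\cF\mre_\cF(\varepsilon)<\infty$.
\item $\sup_\cF\mtr_\cF(\varepsilon)<\infty$.
\item $\sup_\cF\sep_\cF(\varepsilon)<\infty$.
\item Statement (4) holds with forwarding learners only.
\end{enumerate}
Then (1)--(3) are equivalent, (4)--(6) are equivalent, and (4) implies (1). If the ranks of all labels are uniformly bounded, then all six statements are equivalent.
\end{corollary}
\begin{proof}
Theorem \ref{ThmUpper} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is trivial. Theorem \ref{ThmLower} gives (3)$\Rightarrow$(1) and (4)$\Rightarrow$(1). Theorems \ref{ThmSep} and \ref{ThmForward} give (4)$\Rightarrow$(5)$\Rightarrow$(6), and (6)$\Rightarrow$(4) is trivial. For bounded rank, Corollary \ref{CrlTrace} gives (3)$\Rightarrow$(4).
\end{proof}

\begin{remark}
The rank assumption is needed. Let $\cF_v$ consist of all maps that send $v$ instances to the maximally mixed states on $v$ mutually orthogonal $v$-dimensional subspaces of $\IC^{v^2}$. Then $d_{\cF_v}(\gamma)$ is finite, and it vanishes for $v>1/(2\gamma)$. But $\sep_{\cF_v}(1/2)=v$. So this family satisfies (1) and violates (4).

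Invariance is needed as well, by a standard example from multiclass learning \cite{DS14}. For finite $\cX$ and $J\subseteq\cX$, label $x$ by $|J\rangle$ if $x\in J$ and by $|*\rangle$ otherwise, with all these vectors orthonormal. This class has $d_\cF(1/2)\ge|\cX|$. Yet it is learnable from $\mathcal{O}(1/\varepsilon)$ examples, because any label other than $|*\rangle$ reveals $J$.
\end{remark}

\section{Conclusion and Outlook}\label{SctOutlook}
For classes whose labels are unknown up to a common rotation, learning with a quantum memory is governed by a fat-shattering dimension, and the dimension of the label space plays no role. This holds for the squared Hilbert--Schmidt loss in general, and for the trace distance in the realizable case with bounded rank. Unlike in the classical theory, the sample complexity can be nearly quadratic in the fat-shattering dimension. Several questions remain.
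\begin{itemize}
\item What is the optimal dependence on $\varepsilon$ in Theorem \ref{ThmUpper}? Are the logarithms in Theorem \ref{ThmExamples} necessary?
\item Theorems \ref{ThmForward} and \ref{ThmSep} are quantitatively far apart. Is there a combinatorial parameter that is polynomially related to $\mtr_\cF$ for labels of arbitrary rank?
\item Can the bound for $\cF_{\mathrm{iso}}$ be achieved by circuits of size polynomial in $r$, $\log n$ and $1/\varepsilon$?
\item How many examples are needed to answer many test instances? The classical part of a program can be reused, which suggests a saving over independent repetition.
\item What happens if the class is closed only under a subgroup of the unitary group, such as the local unitaries of a many-body system?
\end{itemize}

\appendix
\section{Proofs}\label{SctProofs}

\begin{proof}[Proof of Lemma \ref{LmmLinear}]
For a partition $\lambda$ of $s$, let $\lambda'$ be its conjugate and let $\Pi_\lambda$ be the projection onto the corresponding Schur--Weyl component of $\cH^{\otimes s}$. We use three standard facts (see, e.g., \cite{OW16}).
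\begin{enumerate}
\item[(i)] Every weight of the representation $U^{\otimes s}$ on the range of $\Pi_\lambda$ is majorized by $\lambda$.
\item[(ii)] On this range, $\sum_{i\ne j}\mathsf{F}_{ij}$ acts as the scalar $\sum_j\lambda_j^2-\sum_j(\lambda_j')^2$. Here the sum is over ordered pairs.
\item[(iii)] The outcome of measuring $\{\Pi_\lambda\}$ on $\sigma^{\otimes s}$ is distributed as the Robinson--Schensted--Knuth shape of a word of $s$ independent letters drawn from the spectrum of $\sigma$. The number $\lambda_1'$ of rows of this shape is the length of the longest strictly decreasing subsequence of the word.
\end{enumerate}
Define the invariant effect $K=s^{-2}\sum_\lambda\big(\sum_j\lambda_j^2\big)\Pi_\lambda$.

Let $A$ be a Hermitian matrix on $\cH$ with eigenvalues $a_1\ge\dots\ge a_n$, and let $A^{(i)}$ be $A$ acting on the $i$-th system. The operator $\sum_iA^{(i)}$ commutes with $\Pi_\lambda$. By (i), it is at most $\sum_ja_j\lambda_j$ on the range of $\Pi_\lambda$. Since $2a_j\lambda_j/s\le a_j^2+\lambda_j^2/s^2$, we obtain
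\[
\frac2s\sum_iA^{(i)}\le\norm{A}_2^2\,\one+K .
\]
Choosing $A=\bar\Omega$ and taking the expectation in $\Omega$ gives
\begin{equation}\label{EqKLower}
\norm{\bar\Omega}_2^2\le\tr[K\Omega].
\end{equation}

For product states we argue as in \cite{OW16}, except that we bound the number of rows without using $n$. By (ii) and $\sum_j(\lambda'_j)^2\le s\lambda_1'$,
\[
s^2\tr[K\sigma^{\otimes s}]\le s(s-1)\norm{\sigma}_2^2+s\,\IE\lambda_1' .
\]
By (iii) and a union bound, $\mathbb{P}[\lambda_1'\ge l]\le\binom sl/l!\le(e^2s/l^2)^l$. This is at most $4^{-l}$ for $l\ge2e\sqrt s$. Hence $\IE\lambda_1'\le6\sqrt s$, and
\begin{equation}\label{EqKUpper}
\tr[K\sigma^{\otimes s}]\le\norm{\sigma}_2^2+6/\sqrt s .
\end{equation}

Finally, let
\[
L=\frac15\Big(K\otimes\one-\frac2s\sum_{i=1}^s\mathsf{F}_{i,s+1}+2\cdot\one\Big).
\]
This is an invariant effect, and $5\tr[L(\Omega\otimes\rho)]-2=\tr[K\Omega]-2\tr[\bar\Omega\rho]$. The two claims follow from \eqref{EqKLower} and \eqref{EqKUpper}.
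\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmQuadratic}]
\emph{The dimension.} Let $(x_t,\psi_t)_{t=1}^d$ be $\gamma$-shattered, and let $a_1,\dots,a_d$ be independent uniform signs. Then
\[
\gamma d\le\IE\sup_{U,\theta}\sum_ta_t|\langle\psi_t|U|\varphi_\theta(x_t)\rangle|^2
\le4\,\IE\max_\theta\Big\lVert\sum_ta_t|\varphi_\theta(x_t)\rangle\langle\psi_t|\Big\rVert_1 .
\]
In the second step we wrote $|z|^2=(\operatorname{Re}z)^2+(\operatorname{Im}z)^2$, applied the contraction principle to each part, and used $|\tr[UX]|\le\norm{X}_1$.

Let $G=\sum_t|\psi_t\rangle\langle\psi_t|$ and $\chi_t=G^{-1/2}\psi_t$, with the inverse taken on the support of $G$. Then $\tr G=d$ and $\sum_t|\chi_t\rangle\langle\chi_t|\le\one$. For $y\in\mathbb{F}_2^n$, put $w_y=\sum_ta_t(-1)^{x_t\cdot y}\chi_t$. The matrix inside the trace norm equals $n^{-1/2}\sum_i|i\rangle\langle w_{\theta_i}|\,G^{1/2}$. By H\"older's inequality, its trace norm is at most $\sqrt d\max_y\norm{w_y}$.

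For a unit vector $\xi$, the variable $\operatorname{Re}\langle\xi|w_y\rangle$ is a Rademacher sum of variance at most $1$. Letting $\xi$ range over a $\frac12$-net with at most $5^{2n}$ points, we get
\[
\IE\max_y\norm{w_y}\le2\sqrt{2\ln(2^n5^{2n})}\le6\sqrt n .
\]
So $\gamma d\le24\sqrt{nd}$, that is, $d\le576\,n/\gamma^2$.

\emph{The sample complexity.} Let $n$ be large, let $l=\lfloor n/(4\log_2n)\rfloor-1$, and consider a learner using $m$ examples with $M:=m+1\le nl/6$. Take $U=\one$, a uniform $\theta$, and independent uniform instances $x_1,\dots,x_M$, the last of which is the test instance.

For strings $\mathbf{i},\mathbf{j}\in\{1,\dots,n\}^M$, write $\mathbf{i}\sim\mathbf{j}$ if
\[
\sum_{t:\,i_t=b}x_t=\sum_{t:\,j_t=b}x_t\qquad\text{for all }b\in\{1,\dots,n\}.
\]
This is an equivalence relation. Given the instances, the joint state of all $M$ labels, averaged over $\theta$, is
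\[
\omega=n^{-M}\sum_{\mathbf{i}\sim\mathbf{j}}|\mathbf{i}\rangle\langle\mathbf{j}| .
\]
Let $q$ be the fraction of strings whose equivalence class has more than one element. The state $\omega$ is block diagonal and agrees with $\one/n^M$ on all singleton classes, so $\norm{\omega-\one/n^M}_1\le2q$. If $\Lambda$ is the channel of the learner, then
\begin{equation}\label{EqFidelity}
\IE_\theta\langle\varphi_\theta(x_M)|h_S(x_M)|\varphi_\theta(x_M)\rangle=\tr[\mathsf{F}\,(\Lambda\otimes\mathrm{id})(\omega)]\le\frac1n+2q .
\end{equation}

We now bound the expectation of $q$ over the instances. The fraction of strings in which some letter occurs at least $l$ times is at most $n\binom Ml n^{-l}\le n2^{-l}$. Fix any other string $\mathbf{i}$. For $\mathbf{j}\ne\mathbf{i}$, form the multigraph with an edge $\{i_t,j_t\}$ for each $t$ with $i_t\ne j_t$. Let $J$ be its set of non-isolated vertices, and let $u=|J|\ge2$.

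The condition $\mathbf{i}\sim\mathbf{j}$ is a linear system in the $x_t$ whose matrix is the incidence matrix of this multigraph. Its rank over $\mathbb{F}_2$ is $u$ minus the number of connected components on $J$, which is at least $u/2$. Thus $\mathbb{P}[\mathbf{i}\sim\mathbf{j}]\le2^{-nu/2}$.

The string $\mathbf{j}$ can differ from $\mathbf{i}$ only at positions with $i_t\in J$, and there are at most $ul$ of those. So the number of strings $\mathbf{j}$ with a given $u$ is at most $n^u\cdot n^{ul}\le2^{nu/4}$. Altogether,
\[
\IE q\le n2^{-l}+\sum_{u\ge2}2^{-nu/4},
\]
which tends to $0$ as $n\to\infty$.

By \eqref{EqFidelity}, the expected overlap of the prediction with the true label is at most $1/4$ for large $n$. For pure $\rho$, both $T(\sigma,\rho)$ and $\norm{\sigma-\rho}_2$ are at least $1-\tr[\sigma\rho]$. On average over $\theta$, the expected risks $R^{\mathrm{tr}}_\mu$ and $R_\mu$ are therefore at least $3/4$ and $9/16$, respectively. Accuracy $1/2$ thus requires $m+1>nl/6=\Omega(n^2/\log n)$ for either loss.
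\end{proof}

\end{document}
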